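# An optimal lower bound for randomized projection methods for linear equations and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider methods for a system of $m$ linear equations in $n$ nonnegative variables which learn the real coefficient matrix only by solving linear systems in which the matrix and its transpose occur once. Projections on the manifold of the equations, in arbitrary Euclidean norms, are of this kind. The solves are exact, and the method may use randomization and unlimited further computation. We prove that the worst-case number of solves needed to decide feasibility is $\Theta(\min\{m,n-m\})$, the order needed to learn the whole manifold. If feasible systems are promised to have a solution in $[2^{-L},1]^n$, the lower bound is $\Omega(\min\{m,\,n-m,\,L/\log n\})$. The hard systems are built from Gaussian matrices.

*Keywords:* Interior point algorithms; Linear inequalities; Randomized algorithms; Oracle complexity

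## 1. The problem and a class of methods

Our starting point is the method of Kallio and Salo [11], which solves linear equations in nonnegative variables by projecting repeatedly on the manifold of the equations, in a norm that changes from step to step. Their experiments measure the number of projections, which is a few dozen. We ask how small this number can be made in the worst case if the norms, the projected points and the updates are all chosen in the best possible way, with random choices allowed.

Let $q\in\mathbb R^m$, and let $Q\in\mathbb R^{m\times n}$ have rank $m<n$. The system is

$$Qz=q,\qquad z\ge 0. \tag{1.1}$$

Denote $M=\{z\mid Qz=q\}$. A *query* is a list of $m+n$ linear equations, chosen by the method, in the components of

$$\zeta=(z,\;y,\;Qz,\;Q^Ty),\qquad z\in\mathbb R^n,\ y\in\mathbb R^m. \tag{1.2}$$

The equations must have exactly one solution $(z,y)$ for every $Q$ of rank $m$. The *answer* is the exact vector $\zeta$.

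For example, if $S$ is symmetric positive definite, the query

$$z=z^0+SQ^Ty,\qquad Qz=q$$

projects $z^0$ on $M$ in the $S^{-1}$-norm. The direction in [11] arises for $S=\operatorname{diag}(z^0)^2$. Other right-hand sides, regularized systems and plain products with $Q$ and $Q^T$ are queries as well.

We also grant the method an approximation of the matrix. Let $p\ge0$ be an integer, and let $\bar Q$ be $Q$ with its entries rounded down to multiples of $2^{-p}$. A *method with $k$ queries* has the following steps, where all rules are measurable and otherwise unrestricted.

0. **Initialization.** Receive $q$, $\bar Q$ and any number of random bits.
1. **Query.** Choose a query from all information received so far, and obtain its answer. Do this $k$ times.
2. **Verdict.** Declare (1.1) feasible or infeasible.

The method *decides with margin $2^{-L}$* if it is correct with probability at least $2/3$ on each system that is either infeasible or has a solution in $[2^{-L},1]^n$. We show in Theorem 2 that this requires

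$$k=\Omega\!\left(\min\left\{m,\ n-m,\ \frac{L}{p+\log_2 n}\right\}\right). \tag{1.3}$$

Since $\min\{m,n-m+1\}$ projections determine $M$, the bound is optimal up to a constant factor when $L$ is large.

Path following needs $O(\sqrt n)$ iterations per bit of accuracy [15]. Lee and Sidford [13] replace $n$ by the rank, up to logarithmic factors, and use random right-hand sides to estimate their weights. The iteration bound of Vavasis and Ye [18] does not depend on $q$, and for Gaussian matrices its expectation is polynomial in $n$ [17]. By Theorem 1 below, no such bound can be sublinear for a method in our class.

The exponential lower bounds of [1,2] concern methods that stay near a central path. Lower bounds for arbitrary methods are known when the matrix is accessed through products only; see [4,6,16] for equations and [7] for packing and covering problems. They do not apply here, since one of our queries solves the equations. We know of no published linear lower bound for arbitrary randomized methods that may solve linear systems.

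The idea of the proof is to plant a solution whose components decrease geometrically and sit at random positions. A query yields one exact linear measurement of this solution. The unknown sizes of a few large components can account for the measurement, so the smaller components stay hidden. Geometric scales are familiar from lower bounds for sparse recovery [8]. The new difficulty is that the vectors multiplied by $Q$ in (1.2) themselves depend on $Q$.

Norms without subscripts are Euclidean or spectral. We write $Q_i$ for a column of $Q$, $Q_J$ for the submatrix of the columns in $J$, $e_i$ for a unit vector and $e$ for the vector of ones.

## 2. A random system and its feasibility

Until Theorem 2, let $m=2r$, $n=3r$ and $s=\lfloor r/2\rfloor$, where $r$ exceeds a suitable absolute constant. Define

$$D=2^pn^{20},\qquad \epsilon=D^{-8},\qquad \phi=8^{-n}\epsilon^{s+1},\qquad \eta=n^{-4}.$$

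Draw the following independently:

- $Q\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$, with independent standard normal entries;
- *positions* $i_1,\dots,i_s$, uniform on $\{1,\dots,n-1\}$;
- *amplitudes* $u_1,\dots,u_s$, uniform on $[1,2]$;
- a sign $\omega$, uniform on $\{-1,1\}$.

Set

$$x=\sum_{l=1}^s\epsilon^lu_le_{i_l}+\omega\,\epsilon^{s+1}e_n+\phi e,\qquad q=Qx+\phi^2g. \tag{2.1}$$

The last term only serves to give $(Q,q)$ a density.

The first result collects the properties of $Q$ that we need. Call a pair $(Q,u)$, with $u\in\mathbb R^j$ and $j\le s$, *regular* if

$$\|Q\|\le n,\qquad \|Q_J^Ty\|\ge\|y\|\quad\text{for all } y \text{ and all } J \text{ with } |J|\ge0.999n, \tag{2.2}$$

every entry of $Q$ is farther than $D^{-2}$ from $2^{-p}\mathbb Z$, and $1+D^{-2}<u_l<2-D^{-2}$ for all $l\le j$. Call the pair *safe* if every $(Q',u')$ with $\|Q'-Q\|\le D^{-2}$ and $\|u'-u\|\le D^{-2}$ is regular.

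**Lemma 1.** *For each $j\le s$, the pair $(Q,(u_1,\dots,u_j))$ is safe with probability at least $1-\eta$.*

**Proof.** For a standard Gaussian $m\times N$ matrix with $N\ge m$, each of the events $\sigma_{\min}<\sqrt N-\sqrt m-a$ and $\sigma_{\max}>\sqrt N+\sqrt m+a$ has probability at most $\exp(-a^2/2)$ [5]. Take $a=0.17\sqrt n$. There are at most $\exp(0.008n)$ sets $J$ of size $\lceil0.999n\rceil$. Hence, with exponentially small failure probability, $\|Q\|\le2\sqrt n$ and $\sigma_{\min}(Q_J)\ge0.01\sqrt n\ge2$ for all of them.

A standard normal variable lies within $2D^{-2}$ of $2^{-p}\mathbb Z$ with probability at most $8/D$. An amplitude lies within $2D^{-2}$ of $\{1,2\}$ with probability $4D^{-2}$. A union bound completes the proof. □

Next we show that feasibility is decided by $\omega$. The use of Wendel's theorem for nonnegative solutions follows [9].

**Lemma 2.** *With probability at least $1-2\eta$, system (1.1) has a solution in $[\phi/2,1]^n$ if $\omega=1$, and is infeasible if $\omega=-1$. Moreover, $\log_2(2/\phi)\le30n(p+\log_2n)$.*

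**Proof.** The last assertion follows from the definitions. Let $I=\{i_1,\dots,i_s\}$. In addition to (2.2), we use three properties which fail with exponentially small probability.

First, $\|g\|\le n$.

Second, $\|Q_J^{-1}\|\le4^n$ whenever $|J|=m$. If this fails for $J$, some column of $Q_J$ is within $\sqrt m\,4^{-n}$ of the span of the others. This has probability at most $m^{3/2}4^{-n}$, and there are at most $2^n$ sets $J$.

Third, no nonzero vector of $\ker Q$ is nonnegative outside $I$. Indeed, $\ker Q$ is distributed as the range of a Gaussian $n\times r$ matrix. By [19], $N$ independent Gaussian vectors in $\mathbb R^r$ lie in a common closed halfspace through the origin with probability $2^{1-N}\sum_{i<r}\binom{N-1}{i}$. Here $N=n-|I|\ge5r/2$.

By (2.2) and the first property, $\phi^2g=Qv$ for some $v$ with $\|v\|\le\phi/2$. Thus $x+v\in M$. For $\omega=1$, this vector lies in $[\phi/2,1]^n$.

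Let $\omega=-1$. By the third property and Farkas' lemma, the pointed cone $\{y\mid Q_I^Ty=0,\ Q^Ty\ge0\}$ has an extreme ray $y$ with $Q_n^Ty=1$. This ray is orthogonal to $m-1$ columns of $Q$, so $\|y\|\le4^n$ by the second property. Consequently,

$$q^Ty=(x+v)^TQ^Ty\le-\epsilon^{s+1}+\tfrac32\,\phi\,n^{3/2}4^n<0,$$

and $y$ certifies infeasibility. □

## 3. Changing the solution without changing the answers

Fix a deterministic method and an integer $t\le n/100$. The *record* $\tau$ after $t$ queries consists of $q$, $\bar Q$ and the first $t$ answers. Let $X_t$ and $Y_t$ be the linear spans of the vectors $z$ and $y$ in these answers.

The record determines the action of $Q$ on $X_t$ and of $Q^T$ on $Y_t$. Let $F_\tau$ be the affine set of all matrices with these actions. Answers are unique. Therefore, for given $q$, a matrix of rank $m$ with rounding $\bar Q$ produces the record $\tau$ if and only if it lies in $F_\tau$.

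Conditioning on the record does more than restrict $Q$ to $F_\tau$. The following result shows that the additional effect is a polynomial factor.

**Lemma 3.** *Fix $q$ and $\bar Q$. There is a measure $\nu$ on records, and for almost every $\tau$ a polynomial $P_\tau$ on $F_\tau$ of degree at most $n^2$, nonzero at matrices of rank $m$, such that*

$$\int f(Q)\,dQ=\int\!\!\int_{F_\tau}f(Q)\,|P_\tau(Q)|\;d_\tau Q\;d\nu(\tau) \tag{3.1}$$

*for every measurable $f\ge0$ supported on the matrices with rounding $\bar Q$. Here $d_\tau Q$ is Lebesgue measure on $F_\tau$.*

**Proof.** Consider one query, posed when $Q$ is known to lie in an affine set $F$. Together with the equations defining $Qz$ and $Q^Ty$, it is a square system $K(Q)\zeta=b$ of order at most $4n$. The matrix $K(Q)$ is affine in $Q$ and nonsingular when $Q$ has rank $m$. The differential of the rational map $Q\mapsto\zeta$ on $F$ is

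$$-K(Q)^{-1}H_\zeta,$$

where the linear map $H_\zeta$ depends on $Q$ only through $\zeta$.

Let $\rho$ be the maximal rank of this differential. It is attained almost everywhere. The image of the map is semialgebraic of dimension $\rho$, and outside a subset of smaller dimension it is a $C^1$ manifold of dimension $\rho$ [3]. The preimage of that subset is null.

Thus, for almost every answer $\zeta$, the image has a tangent space $V$, and both $V$ and $W=\operatorname{range}H_\zeta$ have dimension $\rho$. At every matrix of rank $m$ with this answer, the differential has rank $\rho$ and its range lies in $V$. Hence $K(Q)$ maps $V$ onto $W$ throughout the level set. The normal Jacobian there is a constant divided by $|\det(K(Q):V\to W)|$, and this determinant is a polynomial in $Q$ of degree at most $4n$.

By the coarea formula [10], conditioning on the answer restricts the density of $Q$ to the level set and multiplies it, up to normalization, by the absolute value of that polynomial. Start with $Q$ uniform on the matrices with rounding $\bar Q$, apply this $t$ times, and let $\nu$ be the law of the record. Absorbing the constants into $P_\tau$ gives (3.1), with degree at most $4nt\le n^2$. □

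Now fix $j$ with $1\le j\le s$. Split $x=h+d$ into the *head* $h=\sum_{l\le j}\epsilon^lu_le_{i_l}$ and the *tail* $d$. Then

$$\|d\|\le3\epsilon^{j+1}. \tag{3.2}$$

A *state* consists of $Q$, $q$, the amplitudes $u=(u_1,\dots,u_j)$ and the first $j$ positions. For any fixed vector $d$, let $\mathbb P_d$ be the law of the state when $q=Q(h+d)+\phi^2g$.

With $\delta=n^{-6}$, we show that the tail is hidden whenever

$$\sum_{l\le j}(Q_{i_l}^Ty)^2\ge\delta\|y\|^2\qquad\text{for all } y\in Y_t, \tag{3.3}$$

$$\operatorname{dist}(x,X_t)\ge\epsilon^{j+1/2}. \tag{3.4}$$

Let $\mathcal D_j$ be the set of states for which $(Q,u)$ is regular, (3.3) holds, and $\operatorname{dist}(h,X_t)\ge\epsilon^{j+1/2}/2$. For such a state and $d\in\mathbb R^n$, let $Cd\in\mathbb R^j$ be the vector of least norm for which

$$Ad=d+\sum_{l\le j}(Cd)_le_{i_l}\qquad\text{satisfies}\qquad QAd\perp Y_t. \tag{3.5}$$

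It exists by (3.3). The linear maps $C$ and $A$ depend only on the record and the positions, and

$$\|C\|\le n^4,\qquad\|A\|\le n^5,\qquad\operatorname{rank}(A-I)\le t. \tag{3.6}$$

Also, $Ad=d$ whenever $Qd\perp Y_t$.

Let $\xi$ be the unit vector along the component of $h$ orthogonal to $X_t$. Define a map $T_d$ on $\mathcal D_j$ which keeps $q$ and the positions, and replaces $u$ and $Q$ by

$$u_l'=u_l+\epsilon^{-l}(Cd)_l,\qquad Q'=Q-\frac{(QAd)\,\xi^T}{\xi^T(h+Ad)}. \tag{3.7}$$

The new head plus the tail $d$ equals $h+Ad$, and

$$Q'(h+Ad)=Qh. \tag{3.8}$$

**Lemma 4.** *Let $d$ satisfy (3.2).*

(i) *The map $T_d$ is one-to-one and preserves the record. Moreover, $\|Q'-Q\|\le D^{-2}$ and $\|Ad\|\le\epsilon^{j+1/2}/4$.*

(ii) *Every safe state which satisfies (3.3) and (3.4), with $x$ equal to its head plus $d$, belongs to $T_d(\mathcal D_j)$.*

(iii) *For every measurable $\mathcal E\subset\mathcal D_j$, we have $|\mathbb P_d(T_d\mathcal E)-\mathbb P_0(\mathcal E)|\le\eta$.*

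**Proof.** The bound on $\|Ad\|$ follows from (3.2) and (3.6). For use in (iii), we prove the rest of (i) for all maps $T_{\theta d}$ with $0\le\theta\le D$. Write $Q_\theta$ for the resulting matrix. We have

$$\theta\|Ad\|/\xi^Th\le6n^5D^{-3}. \tag{3.9}$$

Hence $\|Q_\theta-Q\|\le12n^6D^{-3}\le D^{-2}$, and $u$ moves by at most $3n^4D\epsilon\le D^{-2}$. By regularity, the rounding is unchanged and the amplitudes stay in $[1,2]$.

Since $\xi\perp X_t$ and $QAd\perp Y_t$, the matrix $Q_\theta$ lies in $F_\tau$. It has rank $m$, so the record is preserved. From the image we can therefore recover $C$ and $A$, then $u$, $h$ and $\xi$, and finally

$$Q=Q_\theta+\frac{\theta\,(Q_\theta Ad)\,\xi^T}{\xi^Th}. \tag{3.10}$$

This proves (i).

For (ii), apply this inverse construction with $\theta=1$. It gives $h=x-Ad$, so $\operatorname{dist}(h,X_t)\ge\epsilon^{j+1/2}/2$. The same estimates show that the matrix and the amplitudes move by at most $D^{-2}$ and that the record is preserved. The resulting state is regular and lies in $\mathcal D_j$.

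For (iii), fix $q$, the record and the positions. Then $T_{\theta d}$ translates $u$. For fixed $u$, it is an affine map of $F_\tau$ with determinant $(1+\theta\beta)^{-(m-\dim Y_t)}$, where $\beta=\xi^TAd/\xi^Th$. By (3.8), a state under $\mathbb P_0$ and its image under $\mathbb P_{\theta d}$ have the same noise vector $g$. Lemma 3 therefore gives

$$\mathbb P_{\theta d}(T_{\theta d}\mathcal E)=\int_{\mathcal E}f_\theta\,d\mathbb P_0,$$

where

$$f_\theta=\exp\!\Big(\frac{\|Q\|_F^2-\|Q_\theta\|_F^2}{2}\Big)\,(1+\theta\beta)^{-(m-\dim Y_t)}\left|\frac{P_\tau(Q_\theta)}{P_\tau(Q)}\right|.$$

The matrix $Q_\theta$ is affine in $\theta/(1+\theta\beta)$. Thus

$$R(\theta)=(1+\theta\beta)^{n^2}P_\tau(Q_\theta)/P_\tau(Q)$$

is a polynomial of degree at most $n^2$ with $R(0)=1$. By (3.9), $f_\theta=a_\theta|R(\theta)|$ with $|a_\theta-1|\le1/D$. Each $\mathbb P_{\theta d}$ is a probability measure, so

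$$\int_{\mathcal D_j}|R(\theta)|\,d\mathbb P_0\le2\qquad\text{for }0\le\theta\le D.$$

We now use Markov's inequality for polynomials, as in the polynomial method of query complexity [14]. On $[0,D]$ it states that $\max|R'|\le(2n^4/D)\max|R|$. Hence $|R|$ is at least half its maximum on an interval of length $D/(4n^4)$, and

$$|R(1)-1|\le\max|R'|\le\frac{16n^8}{D}\cdot\frac1D\int_0^D|R(\theta)|\,d\theta.$$

Integrating over $\mathcal D_j$ yields $\int_{\mathcal D_j}|f_1-1|\,d\mathbb P_0\le(1+64n^8)/D\le\eta$. □

## 4. The lower bound

For the random system (2.1), define the *depth* $J_t$ as the least $j\in\{1,\dots,s\}$ satisfying (3.3) and (3.4). Put $J_t=s+1$ if there is none. Both conditions persist when $j$ increases. Furthermore, $J_0=1$ and $J_{t+1}\ge J_t$. We show that on average the depth increases by a constant per query.

To control (3.3), we use a determinant potential of the kind familiar from adaptive regression [12]. For a subspace $Y\subset\mathbb R^m$, let $G(Y,j)$ be the operator on $Y$ representing the quadratic form on the left of (3.3). Define

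$$\Psi(Y,j)=\log_n\det\big(I+G(Y,j)/\delta\big),\qquad\Psi_t=\Psi\big(Y_t,\min\{J_t,s\}\big).$$

The function $\Psi$ is nondecreasing in both arguments, and $\Psi_0=0$. If $\|Q\|\le n$, then $\|G(Y,j)\|\le n^3$. In that case Fischer's determinant inequality shows that adding one dimension to $Y$ increases $\Psi$ by at most $10$.

Let $\gamma=1/2000$. For positive integers $j,w$ with $j+w\le s$, let $\mathcal B_{t,j,w}$ be the event

$$J_t=j,\qquad J_{t+1}>j+w,\qquad\Psi_{t+1}-\Psi_t<2\gamma w-38.$$

**Lemma 5.** *Fix $t\le n/100$ and a state in $\mathcal D_j$. Draw the remaining positions, amplitudes and sign, let $d$ be the resulting tail, and apply $T_d$. The system so obtained satisfies $\mathcal B_{t,j,w}$ with probability at most $\exp(-\gamma w/8)+\eta$.*

**Proof.** The record is the same for all tails, and so is query $t+1$. Write it as $K(Q')\zeta=b$, as in Lemma 3. By (3.7), $Q'=Q-v\xi^T$, where $v$ is a multiple of $QAd$. The change from $Q$ to $Q'$ adds a multiple of $v$ to $Qz$ and a multiple of $\xi$ to $Q^Ty$. Move these terms to the right-hand side and multiply by $K(Q)^{-1}$. The new answer then satisfies

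$$z\in\operatorname{span}\{z^0,z^1,N_zQAd\},\qquad y\in\operatorname{span}\{y^0,y^1,N_yQAd\}. \tag{4.1}$$

Here the vectors $z^0,z^1,y^0,y^1$ and the linear maps $N_z,N_y$ on $\mathbb R^m$ do not depend on the tail.

We expose the pairs $(i_l,u_l)$ for $l=j+1,\dots,j+w$ in order. Put $d^l=\sum_{j<a\le l}\epsilon^au_ae_{i_a}$, so that $\|d-d^l\|\le3\epsilon^{l+1}$. Each index is a trial whose conditional probability of *success* is at least $\gamma$. Success has a different meaning in each of three stages.

*First success.* Let

$$W=X_t+\operatorname{span}\{z^0,z^1\}+\operatorname{range}N_z+\operatorname{range}(A-I).$$

Its dimension is at most $m+2t+2\le0.69n$. Hence $\sum_{i<n}\operatorname{dist}(e_i,W)^2\ge0.3n$, and at least $n/6$ positions satisfy $\operatorname{dist}(e_i,W)\ge1/3$. A trial $l$ succeeds if $i_l$ is such a position.

At this trial, $\operatorname{dist}(h+d^l,W)\ge2\epsilon^{l+1/2}$ unless $u_l$ lies in an interval of length at most $12\epsilon^{1/2}$. By (4.1), $X_{t+1}\subset W$. Outside the exceptional interval we obtain

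$$\operatorname{dist}(h+Ad,X_{t+1})\ge\operatorname{dist}(h+d,W)\ge\epsilon^{l+1/2}. \tag{4.2}$$

*Second success.* Let $Y^\circ=Y_t+\operatorname{span}\{y^0,y^1\}$. Let $N$ be $N_yQA$ followed by orthogonal projection on the complement of $Y^\circ$. By (4.1), $Y_{t+1}\subset Y^\circ+\mathbb RNd$. If $N=0$, declare the next trial a success and put $Y^*=Y^\circ$. Otherwise scale $N$ to have norm one.

Take a unit vector $a$ with $\|Na\|=1$, and any $J$ with $|J|\ge0.999n$. By (2.2) and (3.6), there is $a'$ supported on $J$ with $Qa'=QAa$ and $\|a'\|_1\le n^7$. Since $Qa'\perp Y_t$, we have $Aa'=a'$, and so $Na'=Na$. Thus $J$ contains an index with $\|Ne_i\|\ge n^{-7}$. It follows that more than $0.001n$ indices have this property. A trial $l$ succeeds if $i_l$ is one of them.

At this trial, $\|Nd^l\|\ge\epsilon^{l+1/2}$ unless $u_l$ lies in an interval of length at most $2n^7\epsilon^{1/2}$. Put $Y^*=Y^\circ+\mathbb RNd^l$. Outside the exceptional interval, the unit vectors along $Nd$ and $Nd^l$ differ by at most $6\epsilon^{1/2}$. Every unit vector of $Y_{t+1}$ is then within this distance of a unit vector of $Y^*$.

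We compute $G(Y^*,\cdot)$ with the fixed matrix $Q$. Since $\sqrt n\,(6n\epsilon^{1/2}+D^{-2})\le\sqrt\delta$,

$$G(Y^*,j+w)\succeq4\delta I\quad\Longrightarrow\quad\text{(3.3) holds for } Q' \text{ at time } t+1 \text{ and index } j+w. \tag{4.3}$$

*Further successes.* The space $Y^*$ is now fixed. At trial $l$, let $y$ be a unit eigenvector for the least eigenvalue of $G(Y^*,l-1)$. The trial succeeds if $|Q_{i_l}^Ty|\ge n^{-1/2}$. By (2.2), more than $0.001n$ indices qualify. If $Y^*=\{0\}$, every trial is declared a success.

If the least eigenvalue is below $4\delta$, a success multiplies $\det(I+G/\delta)$ by at least $1/(5\delta n)\ge n^4$, by the matrix determinant lemma. It therefore increases $\Psi(Y^*,\cdot)$ by at least $4$.

Let $\kappa$ be the total number of successes. Suppose that both exceptional intervals are avoided, that $J_t=j$, and that $J_{t+1}>j+w$. We claim that

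$$\Psi_{t+1}-\Psi_t\ge4\kappa-38. \tag{4.4}$$

This is clear for $\kappa\le2$. Otherwise (3.4) holds at time $t+1$ and index $j+w$ by (4.2), so (3.3) must fail there. By (4.3), the least eigenvalue of $G(Y^*,l)$ is below $4\delta$ for all $l\le j+w$. As $Y^*$ exceeds $Y_t$ by at most three dimensions,

$$\Psi(Y_t,j+w)+30\ \ge\ \Psi(Y^*,j+w)\ \ge\ \Psi(Y_t,j)+4(\kappa-2).$$

The values $\Psi(Y_t,\cdot)$ are the same for $Q$ and $Q'$, so (4.4) follows.

Thus $\mathcal B_{t,j,w}$ requires an exceptional amplitude or $\kappa<\gamma w/2$. The former has probability at most $\eta$. The latter has probability at most $\exp(-\gamma w/8)$ by Chernoff's bound. □

Next we return to the distribution (2.1) and sum over the queries.

**Lemma 6.** *There is an absolute constant $c_1$ such that $\mathbb P(J_k>s)\le c_1k/n+\eta$ for $k\le n/100$.*

**Proof.** Fix $t<k$. Let $\mathcal E_1=\mathcal D_1$. For $j>1$, let $\mathcal E_j$ consist of the states in $\mathcal D_j$ for which either (3.3) fails at index $j-1$, or $\operatorname{dist}(h,X_t)<2\epsilon^{j-1/2}$.

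Condition on the tail variables, so that the state has law $\mathbb P_d$. By Lemma 4(i) and (ii), every safe state with $J_t=j$ lies in $T_d(\mathcal E_j)$. Conversely, every state in $T_d(\mathcal E_j)$ has $|J_t-j|\le1$. Lemma 4(iii) gives

$$\mathbb P_0(\mathcal E_j)\le\mathbb P(|J_t-j|\le1)+\eta.$$

Now apply Lemma 4(iii) to the part of $\mathcal E_j$ whose image satisfies $\mathcal B_{t,j,w}$, and average over the tail. Lemmas 1 and 5 yield

$$\mathbb P(\mathcal B_{t,j,w})\le2\eta+\mathbb P_0(\mathcal E_j)\big(\exp(-\gamma w/8)+\eta\big)\le\mathbb P(|J_t-j|\le1)\exp(-\gamma w/8)+4\eta.$$

Hence $Z_t=\sum_{j,w}w\,\mathbf 1(\mathcal B_{t,j,w})$ satisfies

$$\mathbb EZ_t\le3\sum_{w\ge1}w\exp(-\gamma w/8)+4n^3\eta,$$

which is bounded by an absolute constant.

Put $w=J_{t+1}-J_t-1$. If $w\ge1$, then either $\mathcal B_{t,J_t,w}$ occurs or $2\gamma w\le\Psi_{t+1}-\Psi_t+38$. In all cases,

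$$J_{t+1}-J_t\le1+Z_t+\frac{\Psi_{t+1}-\Psi_t+38}{2\gamma}.$$

If $\|Q\|\le n$, then $\Psi_k\le10k$, and summation gives

$$J_k-1\le(1+24/\gamma)k+\sum_{t<k}Z_t.$$

The right-hand side has expectation $O(k)$, so it reaches $s\ge n/7$ with probability $O(k/n)$. By Lemma 1, $\|Q\|>n$ has probability at most $\eta$. □

**Theorem 1.** *There is an absolute constant $c_2$ such that, for all sufficiently large $n=3r$ and all $p\ge0$, a method with $k$ queries gives the correct verdict on the random system (2.1) with probability at most*

$$\frac12+\frac{c_2(k+1)}n.$$

**Proof.** By conditioning on the random bits, we may assume that the method is deterministic. We may also assume $k\le n/100$. Read the verdict as a guess of $\omega$, with "feasible" meaning $\omega=1$.

Take $t=k$ and $j=s$ in Lemma 4. The tail is $d_\omega=\omega\epsilon^{s+1}e_n+\phi e$. If $J_k\le s$, then (3.3) and (3.4) hold at index $s$, so a safe state lies in $T_{d_\omega}(\mathcal D_s)$.

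Let $\mathcal V_1$ and $\mathcal V_{-1}$ be the parts of $\mathcal D_s$ on which the guess is $1$ and $-1$. These sets are disjoint, and $T_{d_\omega}$ preserves the guess. Therefore the guess equals $\omega$ with probability at most

$$\mathbb P(J_k>s)+\eta+\frac12\sum_{\omega=\pm1}\mathbb P_{d_\omega}(T_{d_\omega}\mathcal V_\omega)\le\mathbb P(J_k>s)+\frac12+2\eta.$$

Lemmas 2 and 6 complete the proof. □

Finally, we pass to arbitrary dimensions.

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. Let $1\le m<n$ and*

$$\mu=\min\left\{m,\ n-m,\ \frac L{p+\log_2n}\right\}\ge c'.$$

*Then every method which decides (1.1) with margin $2^{-L}$ uses at least $c\mu$ queries. On the other hand, for all $m<n$, a method using $\min\{m,n-m+1\}$ Euclidean projections on $M$ decides (1.1) with probability one, without any assumption on the margin.*

**Proof.** Let $r=\lfloor\mu/90\rfloor$, and take the random $2r\times3r$ system (2.1). Add $m-2r$ variables, each fixed to one by its own equation, and $n-m-r$ variables with zero columns. By Lemma 2, with probability at least $1-2(3r)^{-4}$ the enlarged system is infeasible or has a solution in $[2^{-L},1]^n$.

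A query for the enlarged system can be answered with one query for the random block. To see this, adjoin to it the equations expressing the products with the known blocks. This defines a known affine set of dimension at least $5r$. The remaining $5r$ equations, which express the products with the random block, leave exactly one point of the set. Hence its dimension is exactly $5r$, and its projection on the $10r$ coordinates (1.2) of the random block is one-to-one. The image is a query for that block, and its answer determines the full answer. Theorem 1 now gives $k=\Omega(r)$.

For the upper bound, project independent standard Gaussian points on $M$. Almost surely, $n-m+1$ projections span $M$ affinely. Likewise, the differences between $m$ points and their projections almost surely span the normal space of $M$. Either way $M$ becomes known, and any finite algorithm for linear inequalities completes the work without further queries. □

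A method which finds a solution with probability at least $2/3$, whenever one exists in $[2^{-L},1]^n$, can verify its output with one more query. The lower bound therefore applies to finding a solution as well.

## 5. Application to linear programming

Consider the phase one problem

$$\min\{\alpha\mid Qz+\alpha(q-Qe)=q,\ z\ge0,\ \alpha\ge0\}. \tag{5.1}$$

It has the positive feasible point $(e,1)$, and its optimal value is zero exactly when (1.1) is feasible. The added column is known after one query. As in the proof of Theorem 2, a query for a matrix with known extra columns reduces to one query for $Q$. This applies to (5.1), and also to the homogeneous system used in [11] to detect infeasibility.

The Newton equations of primal, dual and primal–dual interior point methods are queries. Hence a method that solves (5.1) exactly, using $b$ such solves or products per iteration, needs $\Omega(\min\{m,n-m\}/b)$ iterations in the worst case. This holds however it chooses its metrics, step sizes, correctors and random right-hand sides, and however it combines earlier directions.

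The parameter $p$ covers further information about the matrix. By the determinant formula in [11, Lemma 4], the leverage scores of $Q$ under any positive diagonal scaling are ratios of positive combinations of its squared $m\times m$ minors. In the proof of Lemma 2 we saw that $\|Q_J^{-1}\|\le4^n$ for all bases $J$, with high probability. For $p=4n$, the matrix $\bar Q$ then gives all these scores, for all scalings, with relative error below $2^{-n}$. Theorem 1 shows that $\Omega(n)$ queries are still needed when this information is free. The margin in that case is $2^{-O(n^2)}$.

The result has two limits. It concerns real matrices accessed as in Section 1, so it does not bound the running time of an algorithm that reads $Q$ exactly. Also, the linear bound uses exponentially small margins. For $L=O(\log n)$, (1.3) is trivial, and we have not determined whether randomized methods need the factor $\sqrt n$ of path following at such accuracy.
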